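\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\wn}[1]{[\![#1]\!]}

\begin{document}
\begin{frontmatter}

\title{\LARGE\bf Nonmonotone network games with dynamic players: Stabilization and output convergence to Nash equilibrium under the uniform P-property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study network games whose decision variables are the outputs of uncertain, disturbed linear agents that meet the standard conditions of robust output regulation. Monotonicity is not assumed. The pseudo-gradient is only required to be a globally Lipschitz uniform block P-function, with known constants whose ratio, in the maximum norm over the agents, is $\kappa$. Among Lipschitz games, this property characterizes those whose Nash equilibrium stays uniformly well posed under all private convex costs. We design a strategy that uses each agent's own output and partial gradient, stabilizes the closed loop, and drives the outputs to the equilibrium globally and exponentially on every digraph. It adds $O(\sqrt\kappa)$ states per output to a local regulator. Its rate is $\exp(-O(\sqrt\kappa))$, up to a factor set by the local regulators, whatever the number of agents. For games without constraints or nonsmooth terms, a periodic linear strategy with synchronized sampling needs the partial gradient alone, provided the uncertainty is small enough. Finally, for large $\kappa$, linear strategies that see the game only through samples of their own gradient need at least $\exp(\kappa^{1/10})\ln(1/\epsilon)$ samples to guarantee relative accuracy $\epsilon$ on networks of all sizes.
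\end{abstract}

\end{frontmatter}

\section{Introduction}

When a game is played by vehicles, generators or mobile sensors, a decision is the output of a physical system. Reaching a Nash equilibrium (NE) is then only half of the task, because the players must also be stabilized. \citet{Guo2019} posed this problem for uncertain linear agents with disturbances and quadratic costs. They treated the partial gradient of each cost as a regulation error. Their first strategy uses this error alone and requires an acyclic digraph. Their second allows cycles, but the agents exchange compensator signals and the analysis rests on strong monotonicity of the pseudo-gradient. This leaves a basic question: which network games can dynamic players solve on an arbitrary digraph, using local measurements and controllers that do not grow with the network?

Later work has mainly enlarged the class of agents. It covers general linear systems with disturbances \citep{Cai2021}, uncertain nonlinear systems \citep{Li2025}, systems described by data \citep{Wang2026}, and fully actuated systems that sense one another without communicating \citep{Wen2026}. To our knowledge, these designs all keep a monotonicity assumption. On a digraph this is restrictive. Monotonicity is a condition on the sum of the players' incentives, and it can fail just because one agent influences many others.

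The theory of network games has a weaker condition, the uniform block P-property. It asks only that, between any two action profiles, \emph{some} player's gradient moves in the direction of that player's action. The property gives existence, uniqueness and Lipschitz dependence of the NE \citep{Facchinei2003,Parise2019}. Convergence of best response dynamics, however, is known under further hypotheses such as diagonal dominance or a potential \citep{Scutari2014,Parise2019}, and it can fail without them. Centralized regularization methods do apply \citep{Facchinei1999}. For a given quadratic game with scalar actions, the theorem of \citet{Fisher1958} also supplies stabilizing gains, by giving every agent a different time scale.

Other departures from monotonicity do not cover this class. \citet{Gadjov2023} handle certain hypomonotone games by anchoring each player to one moving average of its past actions. First-order methods handle the weak Minty condition when its parameter is below the inverse Lipschitz constant \citep{Alacaoglu2024}. \citet{Toonsi2025} stabilize a regular mixed equilibrium locally, with higher-order dynamics chosen for the game at hand. We know of no uncoupled gradient dynamics that converge globally in all Lipschitz uniform P-games at a rate independent of the number of players, even for players without dynamics.

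This paper makes three contributions. First, we solve the stabilization and NE seeking problem for every globally Lipschitz game with the uniform block P-property, given the two constants involved. Costs need not be quadratic and may include private convex constraints. The digraph is arbitrary, no controller signal is exchanged, and the size of the network does not enter the design. The P-property is also necessary for the NE to be uniformly well posed under private convex costs. Second, when there are no constraints or nonsmooth terms, synchronized samples of the partial gradient suffice. This solves the problem of \citet{Guo2019} on every digraph, for sufficiently small uncertainty, with the information used by their first strategy. Third, we prove that linear gradient strategies on this class need a stretched exponential number of samples in the condition number $\kappa$. The optimal number per digit of accuracy lies between $\exp(\kappa^{1/10})$ and $\exp(O(\sqrt\kappa))$ for large $\kappa$.

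The main idea is to separate time scales inside each agent, in the same way for all agents. Every player is anchored to $O(\sqrt\kappa)$ moving averages of its past actions. The resulting filter is a dynamic version of continuation by nested contractions, which \citet{Gaponenko1986} used for monotone equations, and it extends the single anchor of \citet{Gadjov2023}. The second strategy uses the generalized holds of \citet{Kabamba1987}. The lower bound combines the polynomial view of game dynamics \citep{Azizian2020} with the amplification of \citet{Valiant1984}.

Section~\ref{sec:formulation} sets up the game and recalls the local regulators. Section~\ref{sec:main} contains the strategies and the lower bound. Section~\ref{sec:examples} gives two examples, and Section~\ref{sec:conclusion} concludes. Two proofs are placed in the appendix.

\emph{Notations.} The Euclidean norm is $|\cdot|$. For a vector $y=\col(y_1,\dots,y_N)$ split into blocks, $\|y\|=\max_i|y_i|$. Matrices carry the induced norms. We write $\mathbf 1$ for a vector of ones, $\otimes$ for the Kronecker product, and $\partial$ for the convex subdifferential.

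\section{Game formulation and preliminaries}\label{sec:formulation}

We first describe the games and explain why the P-property is the natural hypothesis. We then state the facts from output regulation that are needed later.

\subsection{Game formulation}

Agent $i\in\mathcal I=\{1,\dots,N\}$ obeys
\begin{equation}\label{eq:agent}
\dot x_i=A_i(\mu_i)x_i+B_i(\mu_i)u_i+P_i(\mu_i)w_i,\qquad
y_i=C_i(\mu_i)x_i,\qquad \dot w_i=S_iw_i,
\end{equation}
with state $x_i\in\R^{n_i}$, input $u_i$, decision variable $y_i\in\R^{p_i}$ and disturbance $w_i$. Neither $x_i$ nor $w_i$ is measured. Here $A_i(\mu_i)=A_i+\Delta A_i$, and likewise for $B_i,P_i,C_i$. The nominal matrices and $S_i$ are known to agent $i$, and $\mu_i$ collects the entries of the unknown perturbations.

The cost of agent $i$ is $J_i(y_i,y_{\mathcal N_i})+g_i(y_i)$, where $\mathcal N_i$ is its set of in-neighbors in an arbitrary digraph. The function $J_i$ is convex and differentiable in $y_i$. The private term $g_i$ is proper, closed and convex, and is known to agent $i$. For example, it may be the indicator function of a closed convex set. Put $g(y)=\sum_ig_i(y_i)$. The partial gradient available to agent $i$ is
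\[
e_i=F_i(y):=\nabla_{y_i}J_i(y_i,y_{\mathcal N_i}),
\]
and $F=\col(F_1,\dots,F_N)$ is the pseudo-gradient.

\begin{definition}[NE with private costs]
A profile $y^*$ is an NE if $y_i^*$ minimizes $J_i(\cdot,y^*_{\mathcal N_i})+g_i$ for every $i$. Equivalently, $0\in F(y^*)+\partial g(y^*)$.
\end{definition}

\begin{assumption}\label{as:P}
There are known constants $L\ge\sigma>0$ such that, for all $y,y'$,
\begin{equation}\label{eq:P}
\|F(y)-F(y')\|\le L\|y-y'\|,\qquad
\max_{i\in\mathcal I}\,(y_i-y_i')^\top\big(F_i(y)-F_i(y')\big)\ge\sigma\|y-y'\|^2 .
\end{equation}
\end{assumption}

We call $\kappa=L/\sigma$ the condition number. For affine $F$ and scalar actions, the best $\sigma$ is the P-matrix constant of \citet{Mathias1990}.

\begin{remark}(\emph{Monotone and acyclic games})\label{rem:classes}
A Lipschitz, strongly monotone $F$ satisfies \eqref{eq:P}, since a maximum is at least an average. So does $F(y)=\bar Ry+\bar Q$ on an acyclic digraph, if the diagonal blocks of $\bar R$ are positive definite. To see this, take the first nonzero block of $y-y'$ in a topological order and use compactness of the unit sphere. Both cases treated by \citet{Guo2019} are therefore included. In a particular family of games, $\kappa$ may of course grow with $N$.
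\end{remark}

\begin{proposition}\label{prop:key}
Let Assumption~\ref{as:P} hold. For all $\rho\ge0$, $\gamma\in\partial g(y)$ and $\gamma'\in\partial g(y')$,
\begin{equation}\label{eq:key}
\|F(y)+\gamma+\rho y-F(y')-\gamma'-\rho y'\|\ge\max\{\sigma,\,2\sqrt{\sigma\rho},\,\rho-L\}\,\|y-y'\| .
\end{equation}
The game has a unique NE $y^*$. Adding terms $b_i^\top y_i$ to the costs moves it by at most $\|b\|/\sigma$.
\end{proposition}

\begin{proof}
Let $v$ be the vector on the left of \eqref{eq:key}, and let $\Delta=y-y'\ne0$. Since $\partial g_i$ is monotone,
\[
|\Delta_i|\,|v_i|\ge\Delta_i^\top(F_i(y)-F_i(y'))+\rho|\Delta_i|^2 .
\]
At an index attaining the maximum in \eqref{eq:P}, we have $|\Delta_i|=a\|\Delta\|$ with $0<a\le1$. Hence $|v_i|\ge(\sigma/a+\rho a)\|\Delta\|$, which gives the first two bounds. An index with $|\Delta_i|=\|\Delta\|$ gives the third.

For $\rho>L$, the operator $F+\partial g+\rho I$ is onto, because $y\mapsto(\partial g+\rho I)^{-1}(b-F(y))$ is a contraction for every $b$. Whenever the operator is onto, its inverse is $1/\sigma$-Lipschitz by \eqref{eq:key}. The contraction principle then shows that it is onto for every $\rho'\ge0$ with $|\rho'-\rho|<\sigma$. Finitely many such steps reach $\rho=0$. Uniqueness and the last claim follow from \eqref{eq:key} with $\rho=0$.
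\end{proof}

The converse is a quantitative nonlinear form of a classical characterization of P-matrices \citep{Samelson1958}. Its proof is in the appendix.

\begin{proposition}\label{prop:necessary}
Let $F$ be $L$-Lipschitz, and consider the private costs $g_i(y_i)=\frac12y_i^\top D_iy_i+b_i^\top y_i$ with $D_i\succeq0$. Suppose there is $\sigma_0>0$ such that, for every $D,b,b'$, any NE $y$ for $(D,b)$ and any NE $y'$ for $(D,b')$ satisfy $\|y-y'\|\le\|b-b'\|/\sigma_0$. Then \eqref{eq:P} holds with $\sigma=\sigma_0^2/(4L)$.
\end{proposition}

\begin{remark}(\emph{Necessity of the P-property})
A constant error in the measurement of $e_i$ has the same effect as a change of $b_i$. Suppose the P-constants of a family of $L$-Lipschitz games are not bounded away from zero. Then, for suitable private costs, such errors displace the equilibria by arbitrarily large multiples of their size. No strategy can remove this sensitivity.
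\end{remark}

\begin{problem}\label{prob}
Under Assumption~\ref{as:P}, find for each agent a strategy that measures at most $y_i$ and $e_i$, and whose design uses $J_1,\dots,J_N$ only through $L$ and $\sigma$, such that

(i) the closed loop has a globally exponentially stable steady-state trajectory, and

(ii) $y=y^*$ along this trajectory.
\end{problem}

\subsection{Preliminaries}

We keep the hypotheses of \citet{Guo2019} on the agents. They allow unstable and nonminimum-phase dynamics.

\begin{assumption}\label{as:stab}
Each pair $(A_i,B_i)$ is stabilizable, each pair $(A_i,C_i)$ is detectable, and the spectrum of each $S_i$ lies in the closed right half-plane.
\end{assumption}

\begin{assumption}\label{as:rank}
The matrix $\left[\begin{smallmatrix}A_i-\lambda I&B_i\\C_i&0\end{smallmatrix}\right]$ has rank $n_i+p_i$ whenever $\lambda=0$ or $\lambda$ is an eigenvalue of $S_i$.
\end{assumption}

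Under these assumptions, each agent can design a robust regulator $(M_{i1},M_{i2},K_i)$ from its own nominal model, with an internal model of $S_i$ and of the constants \citep[Lemmas 1.26 and 1.27, Theorem 1.31]{Huang2004}. We use the following form of this result. Put
\[
A_{ci}=\begin{bmatrix}A_i(\mu_i)&B_i(\mu_i)K_i\\M_{i2}C_i(\mu_i)&M_{i1}\end{bmatrix},\quad
B_{ci}=\begin{bmatrix}0\\M_{i2}\end{bmatrix},\quad
P_{ci}=\begin{bmatrix}P_i(\mu_i)\\0\end{bmatrix},\quad
C_{ci}=\begin{bmatrix}C_i(\mu_i)&0\end{bmatrix}.
\]
Then $A_{ci}$ is Hurwitz at $\mu_i=0$. For every $\mu_i$ at which it is Hurwitz, there are matrices $\Pi_i,Z_i$ with
\begin{equation}\label{eq:reg}
\Pi_iS_i=A_{ci}\Pi_i+P_{ci},\qquad C_{ci}\Pi_i=0,\qquad A_{ci}Z_i=B_{ci},\qquad C_{ci}Z_i=I .
\end{equation}
With $\eta_i$ denoting the regulator state, the deviation from the desired steady state is
\[
\tilde x_i=\col(x_i,\eta_i)-\Pi_iw_i-Z_iy_i^*,\qquad\text{so that}\qquad y_i-y_i^*=C_{ci}\tilde x_i .
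\]

Assumption~\ref{as:rank} at $\lambda=0$ also gives matrices $\Xi_i,\Upsilon_i$ with $A_i\Xi_i+B_i\Upsilon_i=0$ and $C_i\Xi_i=I$. The map induced by $A_i$ on the quotient by the reachable subspace is Hurwitz, hence invertible. The columns of $\Xi_i$ are therefore reachable.

Let $\mathcal U_i$ be any compact neighborhood of $\mu_i=0$ on which $A_{ci}$ is Hurwitz. Fix $c\ge1$ and $\beta>0$ such that, for all $i$, $\mu_i\in\mathcal U_i$ and $t\ge0$,
\begin{equation}\label{eq:local}
|e^{A_{ci}t}|\le ce^{-2\beta t},\qquad |A_{ci}|,\ |B_{ci}|,\ |C_{ci}|,\ |Z_i|,\ |\Xi_i|\le c .
\end{equation}
These two bounds are shared design data and involve neither the costs nor the graph. If the agent models come from a finite list, the same $c,\beta$ serve every $N$. Dropping the index $i$ will denote stacked vectors and block diagonal matrices.

\section{Distributed game strategies}\label{sec:main}

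Both strategies are built on one filter, which is analyzed first. We then treat agents that measure $y_i$ and $e_i$, and next agents that measure only $e_i$. The section ends with the lower bound.

\subsection{A filter with many anchors}

Define
\begin{equation}\label{eq:par}
\ell=\lceil34\sqrt\kappa\,\rceil,\qquad
\delta_k=\frac{\sigma k}{64}\quad(1\le k\le\ell),\qquad
\delta_{\ell+1}=L,\qquad
\omega_k=4^{k-\ell-1}\quad(1\le k\le\ell+1),
\end{equation}
and let $\alpha_0=4^{-\ell-1}$ and $\Gamma=80\kappa\,8^{\ell}$. Both $1/\alpha_0$ and $\Gamma$ are $\exp(O(\sqrt\kappa))$.

For $0\le k\le\ell$, put $\rho_k=\delta_1+\dots+\delta_k=\sigma k(k+1)/128$. Then $9L\le\rho_\ell\le10L$, and
\begin{equation}\label{eq:margin}
\max\{\sigma,\,2\sqrt{\sigma\rho_{k-1}},\,\rho_{k-1}-L\}\ge8\delta_k,\qquad 1\le k\le\ell+1 .
\end{equation}
The first term gives this for $k=1$ and the third for $k=\ell+1$. In the other cases, use the second term and $\rho_{k-1}\ge\sigma k^2/256$.

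The filter runs in continuous time $s\ge0$ or in discrete time $s=0,1,\dots$. Accordingly, $\mathsf Df(s)$ stands for $df/ds$ or for $f(s+1)-f(s)$. Agent $i$ implements
\begin{equation}\label{eq:filter}
\begin{aligned}
\mathsf Dz_{ik}&=\omega_k(r_i-z_{ik}),\quad k=1,\dots,\ell,\qquad\qquad \mathsf Dq_i=e_i-q_i,\\
r_i&=\operatorname*{argmin}_{v}\Big\{g_i(v)+q_i^\top v+\tfrac12\sum_{k=1}^{\ell}\delta_k|v-z_{ik}|^2\Big\}.
\end{aligned}
\end{equation}
Thus $r_i$ is the image of $(\sum_k\delta_kz_{ik}-q_i)/\rho_\ell$ under a proximal map. This map is nonexpansive, and it is the identity when $g_i=0$. Write $z_k=\col(z_{1k},\dots,z_{Nk})$ and
\[
\tilde\zeta=\col\big(z_1-y^*,\dots,z_\ell-y^*,\,(q-F(y^*))/L\big),
\]
with the maximum norm over all blocks. Since $r=y^*$ when $\tilde\zeta=0$, nonexpansiveness gives
\begin{equation}\label{eq:r}
\|r-y^*\|\le2\|\tilde\zeta\| .
\end{equation}

On the time scale $1/\omega_k$, the faster anchors follow $r$ and exert little force. The slower anchors are almost frozen, so they regularize the game by $\rho_{k-1}$. By \eqref{eq:key} and \eqref{eq:margin}, the regularized game dominates the pull of anchor $k$. The next lemma makes this precise on all scales at once.

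\begin{lemma}\label{lem:filter}
Let Assumption~\ref{as:P} hold. In continuous or discrete time, let $r$ be given by \eqref{eq:filter}, and let
\[
\mathsf Dz_k=\omega_k(r-z_k)+\nu_k,\qquad \mathsf Dq=F(r)-q+L\nu_{\ell+1},
\]
where $\nu=\col(\nu_1,\dots,\nu_{\ell+1})$ is measurable and locally bounded. Fix $0\le\alpha\le\alpha_0$ and a finite horizon $\bar s$, and put $\wn f=\sup_{0\le s\le\bar s}e^{\alpha s}\|f(s)\|$. Then
\[
\wn{\tilde\zeta}\le\Gamma\big(\|\tilde\zeta(0)\|+\wn\nu\big).
\]
\end{lemma}

\begin{proof}
The minimization in \eqref{eq:filter} gives $\gamma(s)\in\partial g(r(s))$ with
\begin{equation}\label{eq:opt}
\gamma+q+\sum_{k=1}^\ell\delta_k(r-z_k)=0 .
\end{equation}
For $s<0$, set $r(s)=y^*$ and $\gamma(s)=-F(y^*)$.

Let $\tau_k$ be a random delay with mean $1/\omega_k$, exponential in continuous time and geometric on $\{1,2,\dots\}$ in discrete time. In discrete time, $\int_{s-\tau}^s$ means the sum over $s-\tau,\dots,s-1$. Since $\alpha\le\omega_k/4$, direct computation gives
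\begin{equation}\label{eq:moments}
\E\,e^{\alpha\tau_k}\le\frac{\omega_k}{\omega_k-\alpha}\le\frac43,\qquad
\E\int_{s-\tau_k}^se^{\alpha(s-s')}\,ds'\le\frac1{\omega_k-\alpha}\le\frac4{3\omega_k}.
\end{equation}
The discrete case uses $e^\alpha\le1/(1-\alpha)$.

Put $\bar r_k(s)=\E\,r(s-\tau_k)$. Variation of constants yields, for $s\ge0$,
\begin{equation}\label{eq:voc}
z_k=\bar r_k+d_k\quad(k\le\ell),\qquad q(s)=\E\,F(r(s-\tau_{\ell+1}))+Ld_{\ell+1}(s),
\end{equation}
where $\mathsf Dd_k=-\omega_kd_k+\nu_k$ and $\|d_k(0)\|\le\|\tilde\zeta(0)\|$. As $\omega_k\ge4^{-\ell}$,
\[
\wn{d_k}\le\Lambda:=\tfrac43\,4^\ell\big(\|\tilde\zeta(0)\|+\wn\nu\big).
\]
Set $d_k=0$ for $s<0$, and define
\[
v_k=\delta_k(r-\bar r_k)\quad(k\le\ell),\qquad
v_{\ell+1}(s)=\E\,F(r(s-\tau_{\ell+1}))-F(r(s)),\qquad
d=\sum_{k=1}^\ell\delta_kd_k-Ld_{\ell+1}.
\]
These signals vanish for $s<0$, and $\wn d\le11L\Lambda$. Moreover,
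\begin{equation}\label{eq:v}
\|v_k(s)\|\le\delta_k\,\E\|r(s)-r(s-\tau_k)\|\quad(k\le\ell+1),\qquad
\delta_k\mathsf D\bar r_k=\omega_kv_k\quad(k\le\ell).
\end{equation}

For each $k\le\ell+1$, equation \eqref{eq:opt} can now be written as
\begin{equation}\label{eq:level}
F(r)+\gamma+\rho_{k-1}r=\sum_{j<k}\delta_j\bar r_j-\sum_{j\ge k}v_j+d .
\end{equation}
This identity also holds for $s<0$. Subtract its values at $s$ and $s-\tau$. By \eqref{eq:key}, \eqref{eq:margin} and \eqref{eq:v},
\[
8\delta_k\|r(s)-r(s-\tau)\|\le\sum_{j<k}\omega_j\int_{s-\tau}^s\|v_j\|
+\sum_{j\ge k}\big(\|v_j(s)\|+\|v_j(s-\tau)\|\big)+\|d(s)\|+\|d(s-\tau)\| .
\]
Take $\tau=\tau_k$, average, and multiply by $e^{\alpha s}$. With \eqref{eq:moments} and \eqref{eq:v}, this gives
\[
8\wn{v_k}\le\frac43\sum_{j<k}4^{j-k}\wn{v_j}+\frac73\sum_{j\ge k}\wn{v_j}+\frac73\wn d .
\]
Let $V=\max_k2^k\wn{v_k}$, which is finite because the horizon is finite. Multiplying by $2^k$ and summing the two geometric series, we obtain
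\[
8V\le\tfrac43V+\tfrac{14}3V+\tfrac73\,2^{\ell+1}\wn d .
\]
Hence $\sum_k\wn{v_k}\le V\le\frac76\,2^{\ell+1}\wn d$.

Finally, \eqref{eq:level} with $k=1$ and \eqref{eq:key} with $y'=y^*$, $\rho=0$ give
\[
\sigma\wn{r-y^*}\le V+\wn d\le44L\,2^\ell\Lambda .
\]
By \eqref{eq:voc} and \eqref{eq:moments}, $\wn{\tilde\zeta}\le\frac43\wn{r-y^*}+\Lambda\le60\kappa\,2^\ell\Lambda$, which is the claim.
\end{proof}

\subsection{Output and gradient feedback}

Each agent runs \eqref{eq:filter} in continuous time with $s=at$, where $a>0$ is a common gain. The filter output is the reference of the local regulator:
\begin{equation}\label{eq:strategy1}
\dot z_{ik}=a\omega_k(r_i-z_{ik}),\qquad
\dot q_i=a(e_i-q_i),\qquad
\dot\eta_i=M_{i1}\eta_i+M_{i2}(y_i-r_i),\qquad u_i=K_i\eta_i .
\end{equation}
This strategy is time invariant, and it is linear when $g_i=0$.

\begin{theorem}[Distributed strategy for uniform P-games]\label{thm:one}
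Let Assumptions~\ref{as:P} to \ref{as:rank} hold, and let $0<a\le\beta/(6c^3\Gamma)$. Then \eqref{eq:strategy1} solves Problem~\ref{prob} on every digraph, for all private costs $g_i$ and all $\mu_i\in\mathcal U_i$. Every solution satisfies
\[
\|\tilde x(t)\|+\|\tilde\zeta(t)\|\le C\,\Gamma\,e^{-a\alpha_0t}\big(\|\tilde x(0)\|+\|\tilde\zeta(0)\|\big),
\]
where $C$ depends only on $c$. For the largest admissible $a$, the rate is $\beta c^{-3}\exp(-O(\sqrt\kappa))$.
\end{theorem}

\begin{proof}
The closed loop has a globally Lipschitz right-hand side. Its solutions therefore exist for all $t\ge0$, and $r$ is locally Lipschitz in $t$. Let $\chi=\tilde x-Z(r-y^*)$. By \eqref{eq:reg},
\[
\dot\chi=A_c\chi-Z\dot r,\qquad y-r=C_c\chi .
\]
Take $\wn\cdot$ with the weight $e^{a\alpha_0t}$ on a finite horizon. Since $a\alpha_0\le\beta$, \eqref{eq:local} gives
\begin{equation}\label{eq:track}
\wn\chi\le c\|\chi(0)\|+c^2\wn{\dot r}/\beta .
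\end{equation}
Lemma~\ref{lem:filter} applies with $\nu_{\ell+1}=(F(y)-F(r))/L$ and $\nu_k=0$ for $k\le\ell$. Since $\|\nu\|\le c\|\chi\|$,
\begin{equation}\label{eq:zeta}
\wn{\tilde\zeta}\le\Gamma\big(\|\tilde\zeta(0)\|+c\wn\chi\big).
\end{equation}
By \eqref{eq:r}, $\|\dot z_k\|\le\frac34a\|\tilde\zeta\|$ and $\|\dot q\|\le aL(3\|\tilde\zeta\|+c\|\chi\|)$. Nonexpansiveness and $\rho_\ell\ge9L$ then give $\|\dot r\|\le a(2\|\tilde\zeta\|+c\|\chi\|)$ almost everywhere. Inserting this and \eqref{eq:zeta} into \eqref{eq:track},
\[
\wn\chi\le c\|\chi(0)\|+\frac{ac^2\Gamma}\beta\big(2\|\tilde\zeta(0)\|+3c\wn\chi\big).
\]
The choice of $a$ yields $\wn\chi\le2c\|\chi(0)\|+\|\tilde\zeta(0)\|$ for every horizon. The estimate follows from \eqref{eq:zeta} and $\|\tilde x-\chi\|\le2c\|\tilde\zeta\|$.
\end{proof}

\begin{remark}(\emph{Information and constraints})
No state of a plant, regulator or filter is transmitted, and no agent needs to know $N$ or the graph. If $g_i$ encodes a constraint, the reference $r_i$ satisfies it at all times. The output is guaranteed to satisfy it only in the limit.
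\end{remark}

\subsection{Gradient feedback only}

Now let $g=0$, and suppose that agent $i$ measures only $e_i$, at common sampling instants $sh$. An unstable agent then has no signal of its own on which to close a local loop. We use the game itself as the missing sensor. A fast filter finds the displacement $r_i$ that would put the output at the NE, and $-r_i$ takes the place of the tracking error.

The columns of $\Xi_i$ lie in the reachable subspace, which is $A_i$-invariant. Hence there are continuous matrix functions $U_i,V_i$ on $[0,h]$ such that, for all $b,b'$, the input $U_i(t)b+V_i(t)b'$ steers the nominal pair $(A_i,B_i)$ from $\Xi_ib$ to $\Xi_ib'$ in time $h$.

Each agent runs \eqref{eq:filter} in discrete time with input $e_i(sh)$, so that $r_i(s)$ and $r_i(s+1)$ are both known at time $sh$. On $[sh,(s+1)h)$ it applies
\begin{equation}\label{eq:strategy2}
\dot\eta_i=M_{i1}\eta_i-M_{i2}r_i(s),\qquad u_i=K_i\eta_i+u_i^p,\qquad
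u_i^p=U_i(t-sh)r_i(s)+V_i(t-sh)r_i(s+1).
\end{equation}
This strategy is linear and $h$-periodic. Its filter state $\zeta=\col(z_1,\dots,z_\ell,q/L)$ is zero in steady state.

\begin{theorem}[Distributed strategy from gradient samples]\label{thm:two}
Let Assumptions~\ref{as:P} to \ref{as:rank} hold, and let $g=0$. There is $c_0>0$, depending only on $c$ and $\beta$, with the following property. For $0<h\le c_0/\Gamma$, there are neighborhoods $\mathcal U_i'\subset\mathcal U_i$ of $0$ such that \eqref{eq:strategy2} solves Problem~\ref{prob} on every digraph, for all $\mu_i\in\mathcal U_i'$. For $t\in[sh,(s+1)h)$,
\[
\|\tilde x(t)\|+\|\zeta(s)\|\le C_h\,e^{-\beta t}\big(\|\tilde x(0)\|+\|\zeta(0)\|\big).
\]
The set $\mathcal U_i'$ depends only on $h$ and the local design of agent $i$. The constant $C_h$ depends only on $h,\kappa,c,\beta$ and the list of local designs.
\end{theorem}

\begin{proof}
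We take $c_0\le\min\{1,1/\beta\}$, so that $h\le1$ and $\beta h\le\alpha_0$. Let $\xi_i$ solve $\dot\xi_i=A_i\xi_i+B_iu_i^p$ with $\xi_i(0)=\Xi_ir_i(0)$. Then $\xi_i(sh)=\Xi_ir_i(s)$ for all $s$. On each sampling interval, $\xi_i$ and $u_i^p$ are fixed bounded linear functions of $r_i(s)$ and $r_i(s+1)$. We can therefore choose $\mathcal U_i'$ so that
\begin{equation}\label{eq:small}
|\Delta C_i\Xi_i|\le h,\qquad |\Delta A_i\xi_i+\Delta B_iu_i^p|\le h\max\{|r_i(s)|,|r_i(s+1)|\}.
\end{equation}
Put $\chi_i=\tilde x_i-\col(\xi_i,0)$. From \eqref{eq:agent}, \eqref{eq:reg} and \eqref{eq:strategy2},
\begin{align}
\dot\chi_i&=A_{ci}\chi_i-B_{ci}f_i+\col(\Delta A_i\xi_i+\Delta B_iu_i^p,\,0),& f(t)&:=r(s)+C_c\chi(t),\label{eq:chi}\\
y(sh)&=y^*+r(s)+o(s),& o(s)&:=C_c\chi(sh)+\Delta C\,\Xi\,r(s).\label{eq:offset}
\end{align}

Take $\wn\cdot$ with the weight $e^{\beta t}$ on $[0,\bar sh]$, where step $s$ of a sequence is placed at $t=sh$. Let
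\[
Y=\wn\chi+\wn r,\qquad E_0=\|\tilde x(0)\|+\|\zeta(0)\| .
\]
Below, $C$ denotes constants that depend only on $c$ and $\beta$. By \eqref{eq:small} and \eqref{eq:chi}, $e^{\beta t}\|\dot\chi(t)\|\le CY$ for $t<\bar sh$. The weighted increment of $\chi$ within one sampling interval is thus at most $ChY$. It follows that $e^{\beta sh}\|\mathsf Do(s)\|\le ChY$ for $s<\bar s$.

Shift the anchors to $\hat z_k=z_k+y^*+o$. Because $g=0$, the filter output that corresponds to $(\hat z_1,\dots,\hat z_\ell,q)$ is $\hat r=r+y^*+o$. By \eqref{eq:offset}, $\hat r(s)=y(sh)$. Therefore
\[
\mathsf D\hat z_k=\omega_k(\hat r-\hat z_k)+\mathsf Do,\qquad \mathsf Dq=F(\hat r)-q .
\]
Apply Lemma~\ref{lem:filter} with $\alpha=\beta h$. The perturbation at step $\bar s$ does not affect the state up to that step and may be set to zero. For $\hat\zeta=\col(z_1+o,\dots,z_\ell+o,q/L)$, the lemma and \eqref{eq:r} give
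\begin{equation}\label{eq:hat}
\wn{\hat r-y^*}\le2\wn{\hat\zeta}\le C\Gamma(E_0+hY).
\end{equation}

By \eqref{eq:offset},
\[
f(t)=\hat r(s)-y^*+C_c\big(\chi(t)-\chi(sh)\big)-\Delta C\,\Xi\,r(s),
\]
so $\wn f\le C\Gamma(E_0+hY)$. Equations \eqref{eq:local}, \eqref{eq:small} and \eqref{eq:chi} give $\wn\chi\le C(E_0+\wn f+hY)$. Also $\wn r\le\wn f+c\wn\chi$. Altogether,
\[
Y\le C\Gamma(E_0+hY).
\]
If $c_0\le1/(2C)$, then $Y\le2C\Gamma E_0$ for every horizon. This bounds $\chi$ and $r$, and hence $\xi$, $o$ and $\tilde x$. The bound on $\zeta$ follows from \eqref{eq:hat}.
\end{proof}

\begin{remark}(\emph{Scope and cost})
By Remark~\ref{rem:classes}, Theorem~\ref{thm:two} solves Problem~1 of \citet{Guo2019} without any condition on the graph and without exchanging compensator signals. The rate $\beta$ does not depend on the game. The price is fast sampling, possibly large inputs between samples, and an uncertainty margin that shrinks with $h$.
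\end{remark}

\subsection{A lower bound for linear strategies}

The constants in \eqref{eq:par} are large and have not been optimized. We now show that no linear gradient strategy can bring the dependence on $\kappa$ down to a polynomial.

Consider scalar actions, $g=0$ and $F(y)=\bar R(y-y^*)$. Call $\bar R$ \emph{admissible} if \eqref{eq:P} holds with the given $L,\sigma$. An admissible matrix has a positive diagonal, so it comes from a linear quadratic game. A \emph{linear gradient strategy} has the form
\begin{equation}\label{eq:linear}
y_i(0)=0,\qquad y_i(s)=\sum_{j<s}k^{N,i}_{sj}\,e_i(j),\qquad e(j)=F(y(j)).
\end{equation}
The real coefficients may depend on $N,i,s,j,L,\sigma$ in any way, but not on the game or its graph. This includes gradient play, extragradient methods and linear higher-order dynamics. It also includes undisturbed linear agents that start at rest under any linear controller driven by samples of $e_i$, such as \eqref{eq:strategy2}.

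The hard games are given by the next lemma, which is proved in the appendix. Their condition number is polynomial in $2^d$, while their eigenvalues approach the negative real axis geometrically in $d$.

\begin{lemma}\label{lem:hard}
For every $d\ge2$ and $n=2^d$, there is $H\in\R^{n\times n}$ with the following properties.

(i) For all $\rho\in[0,2]$ and all integers $m\ge1$, the matrix $I_{nm}+(\rho I_n-H)\otimes\frac1m\mathbf 1\mathbf 1^\top$ satisfies \eqref{eq:P} with $L=4n$ and $\sigma=1/(49n^2)$.

(ii) The matrix $I-H$ has a nonreal eigenvalue $\lambda_d$, and $|\lambda_d+(\sqrt5-1)/2|=O(1.235^{-d})$.
\end{lemma}

\begin{theorem}[Limit of linear gradient strategies]\label{thm:lower}
There is an absolute constant $\kappa_0$ such that the following holds for $\kappa\ge\kappa_0$ and $0<\epsilon<1$. Suppose that a strategy \eqref{eq:linear} achieves $\|y(T)-y^*\|\le\epsilon\|y^*\|$ for every $N$, every admissible $\bar R$ and every $y^*$. Then
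\[
T\ge\exp(\kappa^{1/10})\ln(1/\epsilon).
\]
\end{theorem}

\begin{proof}
Let $d$ be the largest integer with $196\cdot8^d\le\kappa$, and let $n=2^d$. After scaling the costs and the coefficients, we may assume $\sigma=1/(49n^2)$ and $L\ge4n$. The matrices of Lemma~\ref{lem:hard}(i) are then admissible.

First, we remove the dependence on $i$ and $N$. Write $\bar R=I+W$. Induction in \eqref{eq:linear} shows that $y(T)=G_N(W)\bar Ry^*$, where
\begin{equation}\label{eq:walks}
G_N(W)_{ij}=\sum_{l=0}^{T-1}\ \sum_{i=i_0,i_1,\dots,i_l=j}\varphi(i_0,\dots,i_l)\,W_{i_0i_1}\cdots W_{i_{l-1}i_l}
\end{equation}
and the coefficients $\varphi$ do not depend on $W$. The hypothesis says that
\begin{equation}\label{eq:acc}
\|I-G_N(W)(I+W)\|\le\epsilon\qquad\text{whenever $I+W$ is admissible.}
\end{equation}
Admissibility is invariant under relabeling of the agents. Averaging over all relabelings preserves \eqref{eq:acc}, so we may assume that $\varphi$ depends only on $l$ and on which of its arguments coincide. For $N\ge T$, formula \eqref{eq:walks} then defines $G_N$ on square matrices of every size. Padding $W$ with zeros preserves admissibility, so \eqref{eq:acc} holds for all sizes up to $N$.

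Maps of this form make up a finite-dimensional vector space. Each is determined by its restriction to size $T$, because every term of \eqref{eq:walks} involves at most $T$ indices. Since $\sigma<1<L$, the matrix $I+W$ is admissible for all $W$ in a neighborhood of $0\in\R^{T\times T}$. On this neighborhood, \eqref{eq:acc} gives $\|G_N(W)\|\le2/\sigma$. The sequence $G_N$ is therefore bounded in this space. A subsequence converges to a map $G$ of the same form, which satisfies \eqref{eq:acc} for every size.

Next, we extract a polynomial. Let $\varphi_l$ be the coefficient of $G$ on $l+1$ distinct indices, and take $W=(\rho I-H)\otimes\frac1m\mathbf 1\mathbf 1^\top$. The entries of $W$ are $O(1/m)$. Only $O(m^{l-1})$ sequences $i_0,\dots,i_l$ with a given $i_0$ contain a repetition. Hence $\|G(W)-\sum_l\varphi_lW^l\|\to0$ as $m\to\infty$. Applying \eqref{eq:acc} to vectors $v\otimes\mathbf 1$, we obtain
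\[
\|p((1+\rho)I-H)\|\le\epsilon\quad(0\le\rho\le2),\qquad
p(\lambda):=1-\lambda\sum_{l=0}^{T-1}\varphi_l(\lambda-1)^l .
\]
The polynomial $p$ is real, has degree at most $T$, and satisfies $p(0)=1$.

Finally, let $\theta=|\operatorname{Im}\lambda_d|>0$. For large $d$, we have $\theta\le1/4$ and $-1\le\operatorname{Re}\lambda_d\le-1/2$. The norm of a matrix bounds its eigenvalues, so $|p|\le\epsilon$ on the two horizontal sides of the rectangle
\[
\{x+\mathrm iv:\ |x|\le\tfrac12,\ |v|\le\theta\}.
\]
Bernstein's inequality states that a polynomial of degree at most $T$, bounded by $\epsilon$ on $[-1,1]$, is bounded at any complex $w$ by $\epsilon(|w|+|w^2-1|^{1/2})^T$. Apply it to the upper side, with $w=2(x+\mathrm iv-\mathrm i\theta)$. Since $|w|\le\sqrt2$, we get $|p|\le\epsilon e^{2T}$ on the whole rectangle.

The harmonic function
\[
4T\,\frac{\cosh(x/\theta)\cos(v/\theta)}{\cosh(1/(2\theta))}
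\]
is nonnegative on the rectangle and at least $2T$ on its vertical sides. It therefore dominates the subharmonic function $\ln(|p|/\epsilon)$ on the boundary, and hence at the origin. This gives $\ln(1/\epsilon)\le8Te^{-1/(2\theta)}$. By Lemma~\ref{lem:hard}(ii), $1/\theta$ is at least a constant times $1.235^d$. On the other hand, $\kappa^{1/10}\le(1568\cdot8^d)^{1/10}\le3\cdot1.232^d$. The claim follows for large $\kappa$.
\end{proof}

Players without dynamics can run \eqref{eq:filter} in discrete time from the zero state and play $y=r$. This is a strategy of the form \eqref{eq:linear}. Lemma~\ref{lem:filter} and \eqref{eq:r} give $\|y(T)-y^*\|\le2\Gamma e^{-\alpha_0T}\|y^*\|$, which proves the upper half of the following statement.

\begin{corollary}
Let $T(\kappa,\epsilon)$ be the least number of samples with which a linear gradient strategy guarantees relative accuracy $\epsilon\le1/2$ in all admissible games of all sizes. There is an absolute constant $C$ such that, for $\kappa\ge\kappa_0$,
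\[
\exp(\kappa^{1/10})\le\frac{T(\kappa,\epsilon)}{\ln(1/\epsilon)}\le\exp(C\sqrt\kappa).
\]
\end{corollary}

\begin{remark}(\emph{Exchanging cost functions})
In the same games, $O(\kappa\ln(\kappa/\epsilon))$ rounds suffice if the agents forward their cost coefficients along the edges. Agent $i$ solves the subgame on the set $\mathcal S$ of agents at most $T$ edges upstream, with all other actions set to zero.

To bound the error, let $\phi$ be row $i$ of $\bar R_{\mathcal S\mathcal S}^{-1}$. Let $t_k$ be the $\ell_1$ norm of its entries at distance at least $k$ from $i$. By \eqref{eq:P}, every principal submatrix of $\bar R$ has an inverse of norm at most $1/\sigma$. In particular, $t_0\le1/\sigma$. The entries of $\phi\bar R_{\mathcal S\mathcal S}$ at distance greater than $k$ vanish, and they involve only the entries of $\phi$ at distance at least $k$. Hence $t_{k+1}\le\kappa(t_k-t_{k+1})$. The error is thus at most $Lt_T\|y^*\|\le\kappa(1+1/\kappa)^{-T}\|y^*\|$.
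\end{remark}

\section{Examples}\label{sec:examples}

The sensor network in \citet{Guo2019} has the costs
\[
J_i=|y_i-y_i^\circ|^2+\sum_{j\in\mathcal N_i}|y_i-y_j|^2,
\]
where $y_i^\circ$ is a target position. Testing \eqref{eq:P} at the largest block of $y-y'$ gives $\sigma=2$. We may take $L=2+4\bar d$, where $\bar d$ bounds the in-degrees. One filter, with $\kappa=1+2\bar d$, therefore serves all such digraphs. Monotonicity can fail here. Suppose that nine agents each follow one leader, who follows nobody. Displace the leader by a unit vector and each follower by a quarter of that vector. Then $(y-y')^\top(F(y)-F(y'))=2(1-9/8)<0$.

The second example is a ring of seven competitors with scalar actions and
\[
J_i=\tfrac12y_i^2+y_i\,\psi_i(y_{i-1}),
\]
where each $\psi_i$ is nondecreasing and $2$-Lipschitz. For $\Delta=y-y'$, the $i$th term in \eqref{eq:P} is $\Delta_i(\Delta_i+a_i\Delta_{i-1})$ with $a_i\in[0,2]$. If all these terms were nonpositive for some $\Delta\ne0$, the signs of $\Delta$ would alternate around an odd ring, which is impossible. By compactness, Assumption~\ref{as:P} holds with constants that do not depend on the $\psi_i$.

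For $\psi_i(v)=2v$, the Jacobian has the eigenvalue $\lambda=1+2e^{6\pi\mathrm i/7}\approx-0.80+0.87\mathrm i$. Gradient play and continuous best response dynamics are then unstable, and the game is not monotone for any inner product. Since $\operatorname{Re}(1/\lambda)<-1/3$ and the Euclidean Lipschitz constant is $3$, the game also lies outside the weak Minty range of \citet{Alacaoglu2024}. Theorems~\ref{thm:one} and \ref{thm:two} still apply, for any agents that satisfy Assumptions~\ref{as:stab} and \ref{as:rank}.

\section{Conclusion}\label{sec:conclusion}

For globally Lipschitz network games, the uniform block P-property characterizes uniform well-posedness of the NE under private convex costs. We have shown that the same property, with known constants, lets linear agents that admit robust regulators stabilize themselves and reach the NE. They can do so on every digraph, with controllers that do not grow with the network. For linear gradient strategies, the number of samples is a stretched exponential in $\kappa$. We have not determined its exponent, which lies between $1/10$ and $1/2$. It also remains open whether nonlinear strategies that exchange no messages can achieve a polynomial dependence on $\kappa$.

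\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:necessary}]
Every profile $y$ is an NE for $b=-F(y)-Dy$. The hypothesis therefore says that
\begin{equation}\label{eq:D}
\|F(y)-F(y')+D(y-y')\|\ge\sigma_0\|y-y'\|
\end{equation}
for all $y,y'$ and all block diagonal $D\succeq0$. In particular, $\sigma_0\le L$.

Fix $y\ne y'$, put $\Delta=y-y'$, and let $\varpi$ be the positive part of the maximum in \eqref{eq:P}. Let $a=\sigma_0\|\Delta\|/(2L)$ and $\mathcal S=\{i:|\Delta_i|<a\}$. For $0<\epsilon<1/L$, the contraction principle gives a profile $y^\epsilon$ with
\[
y_i^\epsilon=y_i\quad(i\notin\mathcal S),\qquad
y_i^\epsilon-y_i'=-\epsilon\big(F_i(y^\epsilon)-F_i(y')\big)\quad(i\in\mathcal S).
\]
Then $\|y^\epsilon-y'\|=\|\Delta\|$ and $\|y^\epsilon-y\|\le a+\epsilon L\|\Delta\|$.

For $i\in\mathcal S$, take $D_i=I/\epsilon$. For $i\notin\mathcal S$, every $v$ with $\Delta_i^\top v>0$ equals $D_i\Delta_i$ for the matrix $D_i=vv^\top/(\Delta_i^\top v)\succeq0$. The distance from $F_i(y')-F_i(y)$ to this half-space is at most $\varpi/a$. We can thus choose $D_i$ with
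\[
|F_i(y)-F_i(y')+D_i\Delta_i|\le\varpi/a+\epsilon .
\]
Apply \eqref{eq:D} to $y^\epsilon$ and $y'$. The blocks in $\mathcal S$ vanish. Letting $\epsilon\to0$ gives $\sigma_0\|\Delta\|\le\varpi/a+La$, that is, $\varpi\ge\sigma_0^2\|\Delta\|^2/(4L)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
Start from the scalars $(\mathsf A,\mathsf b,\mathsf c,\mathsf f)=(0,1,1,0)$ and apply $d$ times the rule
\[
(\mathsf A,\mathsf b,\mathsf c,\mathsf f)\mapsto
\left(\begin{bmatrix}\mathsf A&0\\\mathsf b\mathsf c&\mathsf A\end{bmatrix},\
\begin{bmatrix}\mathsf b\\\mathsf f\mathsf b\end{bmatrix},\
-\begin{bmatrix}\mathsf f\mathsf c&\mathsf c\end{bmatrix},\ 1-\mathsf f^2\right).
\]
The resulting $\mathsf A$ is a strictly lower triangular $n\times n$ matrix. All entries lie in $\{0,\pm1\}$, and $\mathsf f\in\{0,1\}$. For a diagonal matrix $\mathsf Z$, consider the static system
\begin{equation}\label{eq:gadget}
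x=\mathsf Zw+\nu,\qquad w=\mathsf Ax+\mathsf bu,\qquad o=\mathsf cx+\mathsf fu,
\end{equation}
with scalar input $u$ and scalar output $o$. The rule connects two copies of this system in series and subtracts the result from the input. If the copies have gains $\phi'$ and $\phi''$ from $u$ to $o$, the new gain is $1-\phi'\phi''$.

Let the diagonal entries of $\mathsf Z$ lie in $[0,1]$, and write $\|\nu\|_1=\sum_j|\nu_j|$. We claim that the gain $\phi$ lies in $[0,1]$ and that
\begin{equation}\label{eq:ind}
|o-\phi u|\le\|\nu\|_1,\qquad \|x\|,\ \|w\|\le|u|+\|\nu\|_1 .
\end{equation}
This is clear for $d=0$. In the induction step, the input of the second copy is the output $o'$ of the first, and $|o'|\le|u|+\|\nu'\|_1$. This gives the bounds on $x$ and $w$. The bound on $o$ follows from
\[
o-\phi u=-\phi''(o'-\phi'u)-(o''-\phi''o').
\]

Define $H=\mathsf A-\mathsf b\mathsf c/(1+\mathsf f)$, so that $\|H\|\le2n-1$. With $u=-\mathsf cx/(1+\mathsf f)$, we have $w=Hx$ and $o=-u$ in \eqref{eq:gadget}. The first bound in \eqref{eq:ind} then gives $|u|\le\|\nu\|_1$. Hence
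\begin{equation}\label{eq:closed}
x=\mathsf ZHx+\nu\quad\Longrightarrow\quad\|x\|,\ \|Hx\|\le2n\|\nu\| .
\end{equation}

(i) Let $\bar R$ be the matrix in the statement. Its norm is at most $2n+2\le4n$. Let $\|y\|=1$, and let $\varpi$ be the positive part of $\max_iy_i(\bar Ry)_i$. For each $i$, choose $\mathsf z_i\in[0,1]$ to minimize the modulus of
\[
\nu_i=(1-\mathsf z_i)y_i+\mathsf z_i(\bar Ry)_i .
\]
The minimum is zero if $y_i(\bar Ry)_i\le0$, and it is $\min\{|y_i|,|(\bar Ry)_i|\}$ otherwise. Thus $\|\nu\|\le\sqrt\varpi$.

The Kronecker product divides the agents into $n$ groups of size $m$. Let $x_j,\bar{\mathsf z}_j,\bar\nu_j$ be the averages of $y_i,\mathsf z_i,\nu_i$ over group $j$. For $i$ in that group,
\[
y_i=\mathsf z_i\big((Hx)_j-\rho x_j\big)+\nu_i,\qquad\text{and so}\qquad
x_j=\frac{\bar{\mathsf z}_j}{1+\rho\bar{\mathsf z}_j}(Hx)_j+\frac{\bar\nu_j}{1+\rho\bar{\mathsf z}_j}.
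\]
By \eqref{eq:closed}, $\|x\|$ and $\|Hx\|$ are at most $2n\sqrt\varpi$. Therefore $1=\|y\|\le(6n+1)\sqrt\varpi\le7n\sqrt\varpi$, which proves (i).

(ii) For $\mathsf Z=zI$ with complex $z$, the gain of \eqref{eq:gadget} is the $d$th iterate of the map $z\mapsto1-z^2$. Suppose this gain equals $-1$. The solution with $u=1$ and $\nu=0$ then has $\mathsf cx=-(1+\mathsf f)$. So $x\ne0$ and $x=zHx$, and $1-1/z$ is an eigenvalue of $I-H$.

Such points are obtained by backward iteration from $-1$. Let $z_1=\sqrt2$, $z_2=\mathrm i(\sqrt2-1)^{1/2}$, and $z_{k+1}=\sqrt{1-z_k}$ for $k\ge2$, using the principal root. The map $z\mapsto\sqrt{1-z}$ sends each of the open upper and lower half-planes into the other, so $z_d$ is not real. It has the attracting fixed point $z_*=(\sqrt5-1)/2$, with a multiplier of modulus $1/(\sqrt5-1)<1/1.235$.

The iterates of this map are holomorphic on the upper half-plane. They are locally bounded there, since $|\sqrt{1-z}|\le\max\{2,|z|\}$. They converge to $z_*$ at all points close to $z_*$, so by Vitali's theorem they converge to $z_*$ on the whole half-plane. Hence $z_d\to z_*$, and the multiplier gives $|z_d-z_*|=O(1.235^{-d})$. Since $1-1/z_*=-z_*$, the eigenvalue $\lambda_d=1-1/z_d$ has the required properties.
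\end{proof}

\begin{thebibliography}{99}

\bibitem[Alacaoglu et~al.(2024)]{Alacaoglu2024}
A.~Alacaoglu, D.~Kim, and S.~J. Wright.
Revisiting inexact fixed-point iterations for min-max problems: Stochasticity and structured nonconvexity.
arXiv:2402.05071, 2024.

\bibitem[Azizian et~al.(2020)]{Azizian2020}
W.~Azizian, D.~Scieur, I.~Mitliagkas, S.~Lacoste-Julien, and G.~Gidel.
Accelerating smooth games by manipulating spectral shapes.
In \emph{International Conference on Artificial Intelligence and Statistics}, 2020.

\bibitem[Cai et~al.(2021)]{Cai2021}
X.~Cai, F.~Xiao, B.~Wei, M.~Yu, and F.~Fang.
Nash equilibrium seeking for general linear systems with disturbance rejection.
arXiv:2110.08844, 2021.

\bibitem[Facchinei and Kanzow(1999)]{Facchinei1999}
F.~Facchinei and C.~Kanzow.
Beyond monotonicity in regularization methods for nonlinear complementarity problems.
\emph{SIAM Journal on Control and Optimization}, 37(4):1150--1161, 1999.

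\bibitem[Facchinei and Pang(2003)]{Facchinei2003}
F.~Facchinei and J.-S. Pang.
\emph{Finite-Dimensional Variational Inequalities and Complementarity Problems}.
Springer, 2003.

\bibitem[Fisher and Fuller(1958)]{Fisher1958}
M.~E. Fisher and A.~T. Fuller.
On the stabilization of matrices and the convergence of linear iterative processes.
\emph{Proceedings of the Cambridge Philosophical Society}, 54:417--425, 1958.

\bibitem[Gadjov and Pavel(2023)]{Gadjov2023}
D.~Gadjov and L.~Pavel.
On the exact convergence to Nash equilibrium in hypomonotone regimes under full and partial-decision information.
\emph{IEEE Transactions on Automatic Control}, 68(8), 2023.

\bibitem[Gaponenko(1986)]{Gaponenko1986}
Yu.~L. Gaponenko.
The parameter-extension method for an equation of the second kind with a Lipschitz-continuous and monotonic operator.
\emph{USSR Computational Mathematics and Mathematical Physics}, 26, 1986.

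\bibitem[Guo and De~Persis(2019)]{Guo2019}
M.~Guo and C.~De~Persis.
Network games with dynamic players: Stabilization and output convergence to Nash equilibrium.
arXiv:1912.00383, 2019.

\bibitem[Huang(2004)]{Huang2004}
J.~Huang.
\emph{Nonlinear Output Regulation: Theory and Applications}.
SIAM, 2004.

\bibitem[Kabamba(1987)]{Kabamba1987}
P.~T. Kabamba.
Control of linear systems using generalized sampled-data hold functions.
\emph{IEEE Transactions on Automatic Control}, 32(9):772--783, 1987.

\bibitem[Li and Tang(2025)]{Li2025}
W.~Li and Y.~Tang.
Dynamic Nash equilibrium seeking for a class of nonlinear uncertain multi-agent systems.
arXiv:2511.01002, 2025.

\bibitem[Mathias and Pang(1990)]{Mathias1990}
R.~Mathias and J.-S. Pang.
Error bounds for the linear complementarity problem with a P-matrix.
\emph{Linear Algebra and its Applications}, 132:123--136, 1990.

\bibitem[Parise and Ozdaglar(2019)]{Parise2019}
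F.~Parise and A.~Ozdaglar.
A variational inequality framework for network games: Existence, uniqueness, convergence and sensitivity analysis.
\emph{Games and Economic Behavior}, 114:47--82, 2019.

\bibitem[Samelson et~al.(1958)]{Samelson1958}
H.~Samelson, R.~M. Thrall, and O.~Wesler.
A partition theorem for Euclidean $n$-space.
\emph{Proceedings of the American Mathematical Society}, 9:805--807, 1958.

\bibitem[Scutari et~al.(2014)]{Scutari2014}
G.~Scutari, F.~Facchinei, J.-S. Pang, and D.~P. Palomar.
Real and complex monotone communication games.
\emph{IEEE Transactions on Information Theory}, 60(7):4197--4231, 2014.

\bibitem[Toonsi and Shamma(2025)]{Toonsi2025}
S.~A. Toonsi and J.~S. Shamma.
Higher-order uncoupled learning dynamics and Nash equilibrium.
arXiv:2506.10874, 2025.

\bibitem[Valiant(1984)]{Valiant1984}
L.~G. Valiant.
Short monotone formulae for the majority function.
\emph{Journal of Algorithms}, 5(3):363--366, 1984.

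\bibitem[Wang et~al.(2026)]{Wang2026}
L.~Wang, Y.~Li, W.~Liu, Y.~Wei, G.~Wang, and L.~Xie.
Robust data-driven Nash equilibrium seeking under partial-decision information.
arXiv:2606.23011, 2026.

\bibitem[Wen et~al.(2026)]{Wen2026}
L.~Wen, Z.~Ren, G.~Zeng, L.~Wang, and A.-G. Wu.
Nash equilibrium seeking without agent communications.
arXiv:2612.18109, 2026.

\end{thebibliography}
\end{document}
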